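# Near-Optimal Bailouts in Diversified Financial Networks with Independent Endowments: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which firms to bail out is NP-hard in general. We show that in diversified networks the difficulty is governed by the distribution of capital shortfalls. Take any equity or debt network in which firm sizes are bounded, outside investors hold at least a fixed share of each firm, and no holding exceeds $1/d$ of its issuer. Endowments are independent, with bounded ranges and densities, and the maximal equilibrium prevails. Suppose shortfalls have nonincreasing densities. Then, for any fixed value placed on a solvent firm, an index policy comes within $O(\log d/d)$ per firm of the best bailout chosen with full information. For such policies this rate is sharp up to the logarithm. Local search, which does not use the distributions, also has vanishing loss. Conversely, for every bounded density on a unit interval that violates the condition, there are model parameters for which no polynomial-time policy has vanishing loss, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

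## 1 Introduction

A regulator facing a wave of defaults cannot evaluate rescues one at a time. Cash paid to a firm raises the value of the claims on it. This makes the holders of those claims cheaper to save, and saves some of them outright. Choosing the best set of rescues is NP-hard in most formulations; see Jackson and Pernoud (2020), Klages-Mundt and Minca (2022) and Papachristou and Kleinberg (2022). When, then, does a simple policy come close to the optimum?

Dasaratha, Venkatesh and Vohra (2024), henceforth DVV, answer by restricting the network. They draw the cross-holdings of Elliott, Golub and Jackson (2014) from a dense stochastic block model and pass to its graphon limit. With uniform endowments, a stability assumption and an interior solution, the optimal policy in the limit is described by Katz–Bonacich centrality. Their Proposition 4 shows that this policy's performance can be reproduced in a large sampled network. It does not bound what a regulator who inspects the realized network could achieve.

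We show that block structure, randomness of links and density of links are all unnecessary. Our networks are deterministic and may be sparse, clustered or spatial. We require that firm sizes are bounded, that a fixed share of each firm is held outside the network, and that no holding exceeds $1/d$ of its issuer. Endowments are independent, with bounded ranges and densities. As in DVV, the maximal equilibrium prevails. The decisive condition is that *small capital shortfalls are at least as likely as large ones*. It holds for the uniform endowments and interior cutoffs of DVV, and for any unimodal endowment distribution whose mode is not in distress.

There are three results. Theorem 1 shows that under this condition an index policy loses $O(\log d/d)$ per firm, for any fixed value placed on solvency. The benchmark sees every link and endowment and solves the NP-hard problem exactly. No stability assumption is needed, and the centrality formula of DVV is recovered as a special case. Theorem 2 shows that any list of rescues which includes the firms not in distress, and which no single addition, deletion or exchange can improve, is nearly optimal. This yields a polynomial-time policy that respects a hard budget and does not use the endowment distributions. Theorem 3 is a converse. For *every* shortfall density in our class that violates the condition, there are parameters for which approximation is intractable however large $d$ is, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

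The closest guarantee we know for general networks is due to Klages-Mundt and Minca (2022). Building on Kempe, Kleinberg and Tardos (2003) and Mossel and Roch (2010), they randomize failure thresholds, impose a concavity-type condition, and obtain a $(1-1/e-\epsilon)$-approximation. They need no diversification, but their benchmark is an intervention fixed *before* the thresholds are drawn. Ours is chosen afterwards, and our loss vanishes as $d$ grows. Parise and Ozdaglar (2023) and Cianfanelli, Messina, Como and Fagnani (2026) solve related intervention problems through limit models, with guarantees for randomly drawn networks. Our index is built from a shadow price, like the threat index of Demange (2018), but it accounts for changes in the set of defaults.

The positive results rest on three steps.

1. An accounting identity splits the regulator's objective into one term for each firm. These terms are not concave in the firm's income. Their expectations are concave when the shortfall density is nonincreasing.
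2. A firm's income is an average over many small holdings, so no bailout can correlate incomes closely with the firms' own endowments. Each term can therefore be replaced by its expectation, uniformly over all bailouts. We use the contraction method of Ledoux and Talagrand (1991) and Maurer (2016), with an offset in the spirit of Liang, Rakhlin and Sridharan (2015). A related low-complexity principle underlies the mean-field approximations of Chatterjee and Dembo (2016) and Basak and Mukherjee (2017).
3. The shadow prices define a norm in which spillovers contract. Stability is thus a consequence of optimality, and it improves the error from roughly $d^{-1/2}$ to roughly $d^{-1}$.

Section 2 sets out the model. Section 3 constructs the index policy. Section 4 treats local search and hard budgets, and Section 5 gives the converse. The longer proofs are in the appendix.

## 2 The Network Model

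There are $n$ firms. Firm $i$ has endowment $e_i$ and holds a share $C_{ij}\ge0$ of the claims on firm $j$. A *cash infusion* is a vector $\iota\ge0$, and its cost is $\|\iota\|_1$. The values $V$ of the claims satisfy

$$
V_i=\phi\big(e_i+\iota_i+(CV)_i\big),\qquad 
\phi(u)=\begin{cases}u-\beta & u<v^*,\\ v^*+\gamma(u-v^*) & u\ge v^*.\end{cases} \tag{1}
$$

Here $v^*$ is the solvency threshold, $\beta>0$ is the distress cost, and $\gamma\in[0,1]$. We call $(CV)_i$ the *income* of firm $i$. The firm is *solvent* if $e_i+\iota_i+(CV)_i\ge v^*$.

The case $\gamma=1$ is equity. DVV test solvency after deducting $\beta$, which gives the same maximal equilibrium. The case $\gamma=0$ is pro rata debt, as in Eisenberg and Noe (2001), with a fixed default cost and no floor on values.

The right side of (1) is monotone in $V$, and $\phi(u)\le u$. By Tarski's theorem there is a maximal equilibrium. It increases with $\iota$ and dominates every *subsolution*, meaning every $V$ that satisfies (1) with $\le$. Write $\mathrm{Sol}(\iota)$ for its set of solvent firms, and let

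$$\mathrm{OPT}(K)=\max\{|\mathrm{Sol}(\iota)|:\|\iota\|_1\le K\}.$$

This benchmark is computed after the endowments are realized. Throughout, $x^\pm=\max(\pm x,0)$, and operations and inequalities on vectors are coordinatewise.

**Diversification.** Put $N=(I-C)^{-1}$ and $M=CN$.

*Assumption D.* The column sums of $C$ are at most $c<1$. The row sums of $N$ are at most $\Omega$. Every $C_{ij}$ is at most $1/d$, where $2\le d\le n$.

The $i$th row sum of $N$ is the book value of firm $i$ in an equity network with unit endowments and no defaults. Thus $\Omega$ bounds firm size. The number $d$ need not grow with $n$.

**Shortfalls.** Endowments may have different distributions and either sign.

*Assumption I.* The $e_i$ are independent. Each lies in an interval of length one and has a density bounded by $\rho$.

The unit length only fixes the unit of money. A *baseline* is a deterministic vector of incomes $z^0$ that is sustainable on average without a bailout:

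$$b:=C\,\mathbf EV^0-z^0\ge0,\qquad\text{where } V^0=\phi(e+z^0).$$

The leading example has $b=0$, and is the analogue of the pre-infusion graphon equilibrium in DVV. If $e_i\ge\beta$ and $v^*\ge0$, then $z^0=0$ is also a baseline. The *shortfall* of firm $i$ is $s_i=v^*-e_i-z_i^0$. It has density $g_i$ and distribution function $F_i$. Let $S_0=\{i:s_i\le0\}$ be the set of firms not in distress.

*Assumption M.* For the given baseline, each $g_i$ is nonincreasing on $(0,\infty)$.

Assumptions I and M imply $s_i\le1$. For uniform endowments, M says only that no firm is certain to have a shortfall bounded away from zero. Assumptions D, I and M are in force until Section 5.

**Rescue lists.** Following the putative solvency vectors of DVV, we describe a bailout by a *list* $S$ of firms to be kept solvent, with indicator vector $\kappa$. Listed firms are topped up to the threshold. All others are treated as bearing the distress cost. Define

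$$\pi(\sigma)=\gamma\sigma^--\sigma^+,\qquad p(\kappa,\sigma)=v^*-\beta+\pi(\sigma)+\kappa(\sigma^++\beta).$$

The values $V(S)$ and *residual shortfalls* $\sigma(S)$ solve

$$V_i=p(\kappa_i,\sigma_i),\qquad \sigma_i=v^*-e_i-(CV)_i. \tag{2}$$

The function $p$ increases in $\kappa$, and is nonincreasing and 1-Lipschitz in $\sigma$. So (2) defines a monotone contraction in $\ell_1$. Its solution is unique and increases with $S$. The cost of the list is $T(S)=\sum_{i\in S}\sigma_i(S)^+$. Restricting attention to lists loses nothing.

**Lemma 1.** *The infusion $\iota_i=\kappa_i\sigma_i(S)^+$ keeps every firm in $S$ solvent. Any infusion $\iota'$ with $\mathrm{Sol}(\iota')=S$ costs at least $T(S)$.*

## 3 The Index Policy

Suppose the regulator values each solvent firm at $\theta$ units of cash. The objective is then

$$W(S)=\theta|S|-T(S).$$

**The net cost of a rescue.** Suppose a fraction $h\in[0,c]$ of each dollar a firm pays out eventually reaches a recipient of public money, where it replaces public funds. Call $h$ the firm's *recoup rate*. The net cost of rescuing it at residual shortfall $\sigma$ is

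$$\nu(\sigma)=(1-h)\sigma^+-\beta h.$$

For $\theta\ge0$, we have $\nu(\sigma)\le\theta$ exactly when $\sigma$ is at most the *cap*

$$a=\frac{\theta+\beta h}{1-h}.$$

Define

$$\ell(\kappa,\sigma)=h\pi(\sigma)+\kappa\big(\theta-\nu(\sigma)\big),\qquad \ell^*(\sigma)=\max_{\kappa\in\{0,1\}}\ell(\kappa,\sigma),\qquad \varphi(\sigma)=p(\mathbb 1_{\sigma\le a},\sigma).$$

The function $\ell^*$ is continuous and piecewise linear. Its slope is $-\chi(\sigma)$, where

$$\chi(\sigma)=\begin{cases}\gamma h&\sigma\le0,\\ 1&0<\sigma\le a,\\ h&\sigma>a.\end{cases}$$

A subscript $i$ on any of these objects means that $h=h_i$.

**Lemma 2.** *Let $\mu\in[0,1]^n$ and $h=C^\top\mu$. Up to a term that does not depend on $S$,*

$$W(S)=\sum_i\big[\ell_i(\kappa_i,\sigma_i(S))+\mu_i\sigma_i(S)\big].$$

*Proof.* We have $\sum_ih_iV_i=\sum_i\mu_i(CV)_i=\sum_i\mu_i(v^*-e_i-\sigma_i)$. By (2), the sum $\sum_i[h_i\pi(\sigma_i)+h_i\kappa_i(\sigma_i^++\beta)+\mu_i\sigma_i]$ therefore does not depend on $S$. Add it to $W(S)=\sum_i\kappa_i(\theta-\sigma_i^+)$. ∎

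The next calculation shows what Assumption M provides. Let $\bar\ell_i(x)=\mathbf E\,\ell_i^*(s_i-x)$ and $\bar\varphi_i(x)=\mathbf E\,\varphi_i(s_i-x)$, where $x$ stands for income above the baseline.

**Lemma 3.** *Fix $\theta\ge0$ and $h_i\in[0,c]$.*

*(i) The derivative $\bar\ell_i'$ is $\rho$-Lipschitz, and $\bar\ell_i$ is concave on $[0,\infty)$.*

*(ii) The function $\bar\varphi_i$ is nondecreasing and $(1+\rho(a_i+\beta))$-Lipschitz. If $\theta>0$, then for almost every $x\ge0$,*

$$(\theta+\beta h_i)\,\bar\varphi_i'(x)\le\theta+\beta\,\bar\ell_i'(x).$$

*Proof.* Drop the subscript. Let $P_-$, $P_0$ and $P_+$ be the probabilities that $s-x$ lies in $(-\infty,0]$, $(0,a]$ and $(a,\infty)$. Then $\bar\ell'=\gamma hP_-+P_0+hP_+$. Hence, almost everywhere,

$$\bar\ell''(x)=(1-h)g(x+a)-(1-\gamma h)g(x).$$

This has absolute value at most $\rho$, and by M it is nonpositive for $x>0$.

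The function $\varphi$ jumps down by $a+\beta$ at $a$, so $\bar\varphi'=\gamma P_-+P_++(a+\beta)g(x+a)$. For $x\ge0$, Assumption M gives $g(x+a)\le P_0/a$. Since $(\theta+\beta h)(1+\beta/a)=\theta+\beta$,

$$(\theta+\beta h)\bar\varphi'\le(\theta+\beta h)(\gamma P_-+P_+)+(\theta+\beta)P_0\le\theta+\beta\bar\ell'. \qquad ∎$$

**The policy.** Before seeing the endowments, the regulator finds income forecasts $x\ge0$ and recoup rates $h\in[0,c]^n$ such that

$$z_i^0+x_i=\sum_jC_{ij}\,\bar\varphi_j(x_j),\qquad h_j=\sum_iC_{ij}\,\bar\ell_i'(x_i). \tag{3}$$

The *index* of firm $i$ is its forecast net cost $\nu_i(s_i-x_i)$. The policy lists the firms whose index is at most $\theta$,

$$\widehat S=\{i:s_i\le x_i+a_i\},$$

and pays the infusion of Lemma 1. Whether a firm is listed depends only on its own endowment and a cutoff fixed in advance.

**Theorem 1.** *Assume D, I and M, and fix $\theta>0$. The system (3) has a solution, and for every solution*

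$$\mathbf E\Big[\max_SW(S)-W(\widehat S)\Big]=O\Big(\frac{n\log d}{d}\Big).$$

*The implied constant depends only on $c,\Omega,\beta,\rho$ and $\theta$.*

Let $R$ be the random variable inside the expectation. By Lemma 1, any infusion that keeps $|\widehat S|$ firms solvent costs at least $T(\widehat S)-R$. Also $\mathrm{OPT}(T(\widehat S))\le|\widehat S|+R/\theta$. When $d$ is proportional to $n$, the expected waste in the entire system is $O(\log n)$.

The rate cannot be improved by more than the logarithm.

**Proposition 1.** *There are fixed $c,\Omega,\beta,\rho,\theta$ and $\epsilon>0$ with the following property. For every integer $d\ge2$ and every multiple $n$ of $2d$, some equity network satisfying D, I and M has $\mathbf E[\max_SW(S)-W(S')]\ge\epsilon n/d$ for every list $S'$ in which each firm's membership depends only on its own endowment.*

**Example 1** (Centrality). Let $\gamma=1$, and suppose $g_i$ equals a constant $\rho_i$ on $(x_i,x_i+a_i)$. The firm-level version of the DVV spillover matrix is $B=\beta\,\mathrm{diag}(\rho_i)\,M$.

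Put $w_i=\theta+\beta h_i$. Then $\bar\ell_i'(x_i)=h_i+\rho_iw_i$, and (3) gives $w=\theta\mathbf 1+B^\top w$. Since $w>0$ and $B^\top w<w$, the spectral radius of $B$ is less than one. Solving for $w$,

$$\Big(1+\frac\beta{a_i}\Big)\big[(I-B^\top)^{-1}\mathbf 1\big]_i=1+\frac\beta\theta\qquad\text{for every } i.$$

The cap $a_i$ is the largest payment the policy plans to make to firm $i$. This is the relation between payments and Katz–Bonacich centrality in Theorem 4 of DVV, with stability derived instead of assumed. ∎

## 4 Cash Infusions under a Budget

The index policy uses the endowment distributions, and its outlay is determined by $\theta$. We now suppose the regulator knows only the network, the realized balance sheets and the set $S_0$.

**Locally optimal lists.** Given a target $k\in\{0,\dots,n\}$, call $S$ *admissible* if $S\supseteq S_0$ and $|S|\ge k$. A *move* adds at most one firm and deletes at most one. An admissible list is *locally optimal* if no move to another admissible list lowers $T$ by more than $1/n$.

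Such a list can be found in polynomial time. Iterating the contraction (2) evaluates $T$ to within $1/(8n)$. Start from the list of all firms, and accept any move whose computed saving exceeds $1/(2n)$. Since $T=O(n)$ by Lemma 4 below, the search ends after $O(n^2)$ moves.

**Theorem 2.** *Assume D, I and M. There is a random variable $\mathcal E\ge0$ with*

$$\mathbf E\,\mathcal E=O\big(n(\log d/d)^{1/4}\big),$$

*where the constant depends only on $c,\Omega,\beta$ and $\rho$, such that the following hold simultaneously.*

*(i) For every target $k$, every locally optimal list $S$, and every infusion $\iota$ with $|\mathrm{Sol}(\iota)|\ge k$,*

$$T(S)\le\|\iota\|_1+\mathcal E.$$

*(ii) Choose any locally optimal list for each target. For every budget $K>\mathcal E$, one of these lists costs at most $K$. The largest target $k^*$ whose list does so satisfies*

$$k^*+1-|S_0|\ \ge\ \Big(1-\frac{\mathcal E}K\Big)\big(\mathrm{OPT}(K)-|S_0|\big).$$

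For a fixed positive budget per firm, the ratio in (ii) tends to one in probability as $d\to\infty$. We do not claim that the exponent $1/4$ is sharp.

## 5 The Converse

Let $g$ be a bounded density supported in an interval of length one. Consider networks satisfying D, given together with a baseline under which the shortfalls are independent with density $g$. Algorithms read real inputs through their binary digits.

Call an algorithm *$\epsilon$-accurate* if, for every budget $K$, with probability at least $2/3$ it returns an infusion that costs at most $K+\epsilon n$ and keeps at least $\mathrm{OPT}(K)-\epsilon n$ firms solvent. Call $g$ *tractable* if, for all $c,\Omega,\beta,\gamma$ and $\epsilon>0$, some polynomial-time algorithm is $\epsilon$-accurate on all these networks once $d$ exceeds a constant.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the density $g$ is tractable if and only if it agrees almost everywhere on $(0,\infty)$ with a nonincreasing function.*

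Where $g$ rises, a closely held group of firms has increasing returns to cash. The regulator then prefers to fund some groups heavily and otherwise identical groups lightly. Claims between groups make this choice combinatorial. The hard instances are equity networks with many blocks, in which $c$ is close to one and $\beta$ is small. Both are constants chosen as a function of $g$.

## 6 Conclusion

In diversified networks with independent endowments, nonincreasing shortfall densities make the bailout problem nearly concave, whatever the pattern of links. An index policy and local search then both approach the full-information optimum. Under a standard complexity assumption, no other shortfall density in our class is tractable for all parameters. The results concern the maximal equilibrium and firms of bounded size. They do not address self-fulfilling defaults or individually systemic institutions.

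## A Omitted Proofs

### Proof of Lemma 1

Under $\iota$, the vector $V=V(S)$ satisfies (1) with equality on $S$ and with $\le$ off $S$. The maximal equilibrium dominates it, so every firm in $S$ is solvent.

Now let $V'$ be the maximal equilibrium under $\iota'$, and put $\sigma'=v^*\mathbf 1-e-CV'$. Then

$$V_i'=v^*-\beta+\beta\kappa_i+\pi(\sigma_i'-\iota_i'),\qquad V_i=v^*-\beta+\beta\kappa_i+\pi(\sigma_i-\iota_i).$$

Since $\iota_i'\ge\kappa_i(\sigma_i')^+$, we have $V_i'\ge p(\kappa_i,\sigma_i')$. As (2) is a monotone contraction, it follows that $V'\ge V$ and $\sigma'\le\sigma$.

Next, $\sigma_i'-\iota_i'\le\sigma_i-\iota_i$ for all $i$. Off $S$ this is immediate. On $S$ it follows from $\sigma_i'-\iota_i'\le\min(\sigma_i',0)\le\min(\sigma_i,0)$. Because $\pi$ is 1-Lipschitz, we get $V'-V\le C(V'-V)+\iota'-\iota$. Summing coordinates gives $\|\iota'\|_1-\|\iota\|_1\ge(1-c)\|V'-V\|_1\ge0$. ∎

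### Preliminary bounds

Until the proof of Theorem 3, constants in $O(\cdot)$ depend only on $c,\Omega,\beta,\rho$, and also on $\theta$ in the proof of Theorem 1. Put

$$\tau=2(2+\beta)\sqrt{\Omega\log d/d}.$$

The letter $Z$ denotes a nonnegative random variable with $\mathbf EZ=O(n\tau)$. It may change from one occurrence to the next. It depends on the endowments, but *not* on the list or any other quantity being optimized.

Let $\zeta=C(V^0-\mathbf EV^0)$. Income above the baseline is

$$X(S)=s-\sigma(S)=b+\zeta+C\big(V(S)-V^0\big).$$

**Lemma 4.** *There is a constant $L$ such that:*

*(i) $\sigma_i(S)^++\beta\le L$ for all $i$ and $S$. If $S\supseteq S_0$, then $X(S)^-\le N|\zeta|$.*

*(ii) For any two lists and endowment realizations, $|V-V'|\le N(|e-e'|+L|\kappa-\kappa'|)$. For a single realization, $|\sigma-\sigma'|\le LM|\kappa-\kappa'|$. The entries of $M$ are $O(1/d)$.*

*(iii) Let $\xi=C(U-\mathbf EU)$, where each $U_j$ is a function of $e_j$ with values in an interval of length $2+\beta$. Then $\|N|\xi|\|_1\le Z$, and each of*

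$$\big\|N|\xi|\big\|_2^2,\qquad \#\{i:|\xi_i|>\tau\},\qquad \big\|(N|\xi|-\Omega\tau\mathbf 1)^+\big\|_1$$

*is at most $\tau Z$. This applies in particular to $\xi=\zeta$.*

*Proof.* (i) Since $V_i^0=p(\mathbb 1_{s_i\le0},s_i)$, we have $V(S)-V^0\ge-X^--\beta\mathbb 1_{S_0\setminus S}$. Hence $X^-\le|\zeta|+CX^-+\beta C\mathbb 1_{S_0\setminus S}$, and so

$$X^-\le N|\zeta|+\beta M\mathbb 1_{S_0\setminus S}.$$

The right side is bounded, and $\sigma_i\le1+X_i^-$.

(ii) By (2) and (i), $|V-V'|\le|e-e'|+C|V-V'|+L|\kappa-\kappa'|$. Also $M_{ij}=\sum_lC_{il}N_{lj}\le1/((1-c)d)$.

(iii) We have $\sum_jC_{ij}^2\le\Omega/d$, so $\mathbf E\xi_i^2=O(1/d)$. Minkowski's inequality gives $\mathbf E(N|\xi|)_i^2=O(1/d)$, which proves the two bounds on norms of $N|\xi|$. Hoeffding's inequality gives $\mathbf P(|\xi_i|>\tau)\le2d^{-8}$. The last bound follows because $\xi$ is bounded and $N|\xi|\le\Omega\tau\mathbf 1+N(|\xi|-\tau\mathbf 1)^+$. ∎

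The next lemma is the uniform law of large numbers. Fix constants $J$ and $L'$. Let $A_1,\dots,A_J$ be deterministic nonnegative $n\times n$ matrices with entries at most $1/d$ and column sums at most $\Omega$. Examples are $C$, $C^\top$ and $\frac1n\mathbf 1\mathbf 1^\top$. For $y=(y^1,\dots,y^J)\in[-L',L']^{nJ}$, put

$$u_i(y)=\big((A_1y^1)_i,\dots,(A_Jy^J)_i\big).$$

**Lemma 5.** *Let $\Phi_i(s,u)$ be deterministic functions that are $\Lambda$-Lipschitz in $u$ for the sup norm. Put $\widetilde\Phi_i(u)=\Phi_i(s_i,u)-\mathbf E\Phi_i(s_i,u)$. Then, simultaneously for all $y$,*

$$\Big|\sum_i\widetilde\Phi_i(u_i(y))-\sum_i\widetilde\Phi_i(0)\Big|\le\Lambda\tau\big(\|y\|_1+Z\big).$$

*If $\Phi_i(s_i,0)=O(1)$, then also $|\sum_i\widetilde\Phi_i(0)|\le Z$.*

*Proof.* The last claim follows from independence and $\sqrt n=O(n\tau)$. For the first, normalize so that $\Lambda=1$ and $\Phi_i(s,0)=0$. Let $s'$ be an independent copy of $s$, let $\varepsilon_i$ be independent random signs, and put $\psi_i(u)=\Phi_i(s_i,u)-\Phi_i(s_i',u)$. By symmetrization,

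$$\mathbf E\sup_y\Big[\sum_i\widetilde\Phi_i(u_i(y))-\tau\|y\|_1\Big]\le\mathbf E\sup_y\Big[\sum_i\varepsilon_i\psi_i(u_i(y))-\tau\|y\|_1\Big].$$

Let $\varepsilon_i'$ be a fresh vector of $J$ random signs. Then $\psi_i(u)-\psi_i(u')\le2\|u-u'\|_\infty\le2\,\mathbf E|\langle\varepsilon_i',u-u'\rangle|$. So, for any bounded function $H$,

$$
\begin{aligned}
\mathbf E_{\varepsilon_i}\sup_y\big[H(y)+\varepsilon_i\psi_i(u_i(y))\big]
&=\tfrac12\sup_{y,y'}\big[H(y)+H(y')+\psi_i(u_i(y))-\psi_i(u_i(y'))\big]\\
&\le\mathbf E_{\varepsilon_i'}\sup_y\big[H(y)+2\langle\varepsilon_i',u_i(y)\rangle\big].
\end{aligned}
$$

In the last step the expectation is moved outside the supremum, and the absolute value is dropped by the symmetry between $y$ and $y'$.

Apply this to each $i$ in turn. The resulting supremum separates over the coordinates of $y$, and its expectation is

$$L'\sum_{l=1}^J\sum_{j=1}^n\mathbf E\Big(2\Big|\sum_i(A_l)_{ij}\varepsilon_{il}'\Big|-\tau\Big)^+.$$

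Each integrand is at most $2\Omega$. By Hoeffding's inequality it is positive with probability at most $2\exp(-\tau^2d/(8\Omega))\le2d^{-2}$. The total is therefore $O(n\tau^2)$. The original supremum is nonnegative, as $y=0$ shows, so it has the form $\tau Z$. Repeat the argument for $-\Phi_i$. ∎

We record a consequence. Let $t_i(u)$ and $\varrho_i(u)\ge0$ be deterministic and $O(1)$-Lipschitz, and let $\epsilon\ge\tau$. Then, for all $y$,

$$\#\{i:|s_i-t_i(u_i)|\le\varrho_i(u_i)+\epsilon\}\le O\Big(\sum_i\varrho_i(u_i)+n\epsilon+\frac\tau\epsilon\|y\|_1\Big)+Z. \tag{4}$$

To see this, apply Lemma 5 to $\min\{1,(2-(|s-t_i|-\varrho_i)/\epsilon)^+\}$. This function dominates the indicator, is $O(1/\epsilon)$-Lipschitz, and has mean at most $2\rho(\varrho_i+2\epsilon)$.

### Proof of Theorem 1

For $x_i\ge0$ we have $0\le\varphi_i(s_i-x_i)-V_i^0\le x_i+1+\beta$. The map defined by (3) therefore preserves the box

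$$0\le x\le N\big(b+(1+\beta)C\mathbf 1\big),\qquad h\in[0,c]^n.$$

It is continuous because the $s_i$ have densities. Brouwer's theorem gives a solution.

Fix any solution and put $\mu_i=\bar\ell_i'(x_i)$, so that $h=C^\top\mu$. The loss is always at most $(\theta+L)n$. We may therefore assume that $\tau$ is smaller than any given constant. Put

$$\hat\sigma=s-x,\qquad \widehat V_i=\varphi_i(\hat\sigma_i),\qquad \xi=C(\widehat V-\mathbf E\widehat V).$$

Lemma 4(iii) applies to $\xi$. For a list $S$ write

$$y=V(S)-\widehat V,\qquad u=Cy,\qquad \delta=\hat\sigma-\sigma(S).$$

By (3), $\delta=u+\xi$. Since $|y_i|\le|\delta_i|+1+\beta$, we have $|y|\le N(|\xi|+(1+\beta)\mathbf 1)$. So $y$ is bounded and Lemma 5 is available.

Call $i$ *misclassified* if $\kappa_i\ne\mathbb 1_{\sigma_i\le a_i}$, and let $\mathcal M$ be the set of such firms. Define

$$G=\sum_i\big[\ell_i^*(\sigma_i)-\ell_i(\kappa_i,\sigma_i)\big]=\sum_{i\in\mathcal M}(1-h_i)|a_i-\sigma_i^+|,$$

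$$D_i(t)=\bar\ell_i(x_i)+\mu_it-\bar\ell_i(x_i+t).$$

Lemma 3(i) gives

$$-\rho\big((x_i+t)^-\big)^2\le D_i(t)\le\rho t^2. \tag{5}$$

**Step 1: an expansion of the objective.** We claim that there is $W_0$, not depending on $S$, such that every list satisfies

$$\Big|W(S)-W_0+G+\sum_iD_i(u_i)\Big|\le O(\tau)\|y\|_1+\tau Z. \tag{6}$$

Let $f_i(t)=\ell_i^*(\hat\sigma_i-t)-\ell_i^*(\hat\sigma_i)-\mu_it$. By Lemma 2, $W(S)=\sum_if_i(\delta_i)-G$, up to a term that does not depend on $S$.

Let $r_i$ be the distance from $\hat\sigma_i$ to $\{0,a_i\}$. Since $f_i'(t)=\chi_i(\hat\sigma_i-t)-\mu_i$,

$$\big|f_i(\delta_i)-f_i(u_i)-(\chi_i(\hat\sigma_i)-\mu_i)\xi_i\big|\le|\xi_i|\,\mathbb 1\{r_i\le|u_i|+|\xi_i|\}.$$

The terms $(\chi_i(\hat\sigma_i)-\mu_i)\xi_i$ do not depend on $S$, so we absorb them into $W_0$. By Lemma 4(iii), the right sides sum to at most $\tau\,\#\{i:r_i\le|u_i|+\tau\}+\tau Z$. By (4) with $\epsilon=\tau$, this is at most $O(\tau)\|y\|_1+\tau Z$.

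Finally, $f_i$ is 1-Lipschitz, $f_i(0)=0$, and $\mathbf Ef_i(t)=-D_i(t)$. Lemma 5 now gives (6).

**Step 2: lists may be assumed to contain $S_0$.** Adding $S_0$ to a list does not raise the cost of any firm already on it. Each added firm contributes $\theta$ and, by Lemma 4(i), costs at most $(N|\zeta|)_i$. Since $\Omega\tau\le\theta$, Lemma 4(iii) gives $W(S)\le W(S\cup S_0)+\tau Z$.

Assume now that $S\supseteq S_0$. Then $(x+u)^-=(X(S)-\xi)^-\le N|\zeta|+|\xi|$. Put $\mathcal D=\sum_i|D_i(u_i)|$. Lemma 4(iii) and (5) give

$$\|(x+u)^-\|_1\le Z,\qquad \sum_iD_i(u_i)\ge\mathcal D-\tau Z. \tag{7}$$

**Step 3: stability.** Let $\epsilon=A\tau$, where $A\ge1$ is a constant to be chosen, and assume $\epsilon\le\theta$. In this step $Z$ may depend on $A$, but the constants in $O(\cdot)$ do not. Define

$$\Phi_i(s_i,t)=\frac1\epsilon\int_\epsilon^{2\epsilon}\big[\varphi_i(\hat\sigma_i-t^+-v)-\varphi_i(\hat\sigma_i+t^-+v)\big]\,dv.$$

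This function is nonnegative and $O(1/\epsilon)$-Lipschitz in $t$. Its mean is at most $|\bar\varphi_i(x_i+t)-\bar\varphi_i(x_i)|+O(\epsilon)$.

Suppose $i\notin\mathcal M$ and $|\xi_i|\le\tau$. Then $y_i=\varphi_i(\hat\sigma_i-u_i-\xi_i)-\varphi_i(\hat\sigma_i)$, and monotonicity of $\varphi_i$ gives $|y_i|\le\Phi_i(s_i,u_i)$. For the remaining firms we use $y_i=O(1)$. With weights $w_i=\theta+\beta h_i$, Lemma 5 yields

$$\sum_iw_i|y_i|\le\sum_iw_i\big|\bar\varphi_i(x_i+u_i)-\bar\varphi_i(x_i)\big|+O\big(|\mathcal M|+\|y\|_1/A\big)+Z.$$

Integrating the inequality of Lemma 3(ii) between $x_i$ and $x_i+u_i$,

$$w_i\big|\bar\varphi_i(x_i+u_i)-\bar\varphi_i(x_i)\big|\le(\theta+\beta\mu_i)|u_i|+\beta|D_i(u_i)|+O\big((x_i+u_i)^-\big).$$

Because $h=C^\top\mu$ and the columns of $C$ sum to at most $c$,

$$\sum_i(\theta+\beta\mu_i)|u_i|\le\sum_j(c\theta+\beta h_j)|y_j|=\sum_jw_j|y_j|-(1-c)\theta\|y\|_1.$$

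The last three displays and (7) give

$$\|y\|_1\le O\big(\mathcal D+|\mathcal M|+\|y\|_1/A\big)+Z.$$

It remains to bound $|\mathcal M|$. Since $a_i\ge\theta\ge\epsilon$, a misclassified firm with $|\sigma_i-a_i|>\epsilon$ contributes at least $(1-c)\epsilon$ to $G$. Any other misclassified firm has $|\xi_i|>\tau$ or $|s_i-x_i-u_i-a_i|\le2\epsilon$. By (4), $|\mathcal M|\le O(G/\epsilon+\|y\|_1/A)+Z$. For large $A$ we conclude that

$$\|y\|_1\le O\Big(\mathcal D+\frac G{A\tau}\Big)+Z.$$

Substituting into (6) and using (7),

$$W(S)-W_0\le-\mathcal D-G+O\big(\tau\mathcal D+G/A\big)+\tau Z.$$

Take $A$ large and then $\tau$ small. Together with Step 2, this gives $\max_SW(S)\le W_0+\tau Z$.

**Step 4: the index policy nearly attains $W_0$.** For $S=\widehat S$ we have $\kappa_i=\mathbb 1_{\hat\sigma_i\le a_i}$, so $|y|\le|\delta|\le|\xi|+C|y|$. Hence $|y|$, $|\delta|$ and $|u|$ are all at most $N|\xi|$. It follows that $\|y\|_1\le Z$ and, by (5), that $\sum_iD_i(u_i)\le\tau Z$.

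If $i$ is misclassified, then $a_i$ lies between $\hat\sigma_i$ and $\sigma_i$. Therefore

$$G\le\sum_i|\delta_i|\,\mathbb 1\{r_i\le|\delta_i|\}\le2\Omega\tau\,\#\{i:r_i\le2\Omega\tau\}+2\big\|(N|\xi|-\Omega\tau\mathbf 1)^+\big\|_1\le\tau Z.$$

By (6), $W(\widehat S)\ge W_0-\tau Z$. The loss is thus at most $\tau Z$, which has expectation $O(n\tau^2)=O(n\log d/d)$. ∎

### Proof of Proposition 1

Take $\gamma=\beta=\rho=1$, $c=1/16$, $\Omega=2$ and $\theta=1/2$. Divide the firms into groups, each with $d$ issuers and $d$ holders. Issuers hold nothing and have endowments uniform on $[v^*,v^*+1]$. Each holder owns $c/d$ of each issuer in its group, and no firm owns a holder. Use the baseline with $b=0$, and let the holders' shortfalls be uniform on $[0,1]$.

Under $S'$, the issuers' values $e_j-1+\kappa_j(e_j)$ are independent. Each has density at most one, and hence variance at least $1/12$. So a holder's income above the baseline, $X$, satisfies $|X|\le1/8$ and $\operatorname{Var}X\ge c^2/(12d)$. It is independent of the holder's shortfall $s_i$.

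Listing a holder affects no other firm. When $t=s_i-\theta$ lies in $[-1/8,1/8]$, it adds $X-t$ to $W$. Compared with a decision that also uses $X$, a decision based on $t$ alone loses in expectation at least

$$\int_{-1/8}^{1/8}\min\{\mathbf E(X-t)^+,\mathbf E(t-X)^+\}\,dt=\tfrac12\operatorname{Var}X.$$

Summing over the $n/2$ holders gives a loss of at least $c^2n/(48d)$. ∎

### Proof of Theorem 2

Since $T\le Ln$, we may again assume that $\tau$ is small. Put $\epsilon=\sqrt\tau$. The letter $Y$ follows the same convention as $Z$, but with $\mathbf EY=O(n\epsilon)$.

By Lemma 4(ii), $X(S)-\mathbf EX(\emptyset)=Cy$ for a bounded vector $y$. Lemma 5 and (4) therefore apply to functions of the incomes under any two lists. We may add further arguments of the form $C^\top y$ with $y$ bounded, and bounded scalars. Each use of (4) then costs $Y$ beyond the term $O(\sum_i\varrho_i)$. Arguments are clipped to their ranges where needed.

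Let $S$ be locally optimal for the target $k$. Write $\sigma=\sigma(S)$ and $X=X(S)$.

**Step 1: prices at a local optimum.** Define $\mu$ and $h$ by

$$h=C^\top\mu,\qquad \mu_i=\begin{cases}\gamma h_i&\sigma_i\le0,\\ 1&\sigma_i>0,\ i\in S,\\ h_i&\sigma_i>0,\ i\notin S.\end{cases}$$

This system is a sup-norm contraction on $[0,1]^n$, so it has a solution. Write $\nu_i=\nu_i(\sigma_i)$, and put

$$P=\{l:|\sigma_l|\le\epsilon\},\qquad \eta=LM^\top\mathbb 1_P=C^\top(LN^\top\mathbb 1_P).$$

The vector $LN^\top\mathbb 1_P$ is bounded. By (4), $|P|\le Y$, and so $\|\eta\|_1\le L\Omega|P|\le Y$.

Consider a move that adds $j$ and deletes $i$. By Lemma 4(ii) it changes $\sigma_l$ by at most $L(M_{li}+M_{lj})\le\epsilon/4$. Apply Lemma 2 with $\theta=0$, first changing the shortfalls and then the memberships.

With $\kappa_l$ fixed, the $l$th summand is 1-Lipschitz in the shortfall. By the choice of $\mu_l$, it is constant on the side of zero that contains $\sigma_l$. So only firms in $P$ contribute to the first change, and they contribute at most $\eta_i+\eta_j$ in total. The second change involves the net costs of $i$ and $j$, each of which has moved by at most $\epsilon/4$. Thus the move raises $T$ by at most $(\nu_j+\eta_j)-(\nu_i-\eta_i)+\epsilon/2$.

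Since $1/n\le\epsilon/2$, local optimality gives

$$(\nu_j+\eta_j)-(\nu_i-\eta_i)\ge-\epsilon\qquad(j\notin S,\ i\in S\setminus S_0).$$

A pure addition gives the same inequality without the second bracket. If $|S|>k$, a pure deletion gives it without the first.

Let $\theta$ be the largest of $0$ and the numbers $\nu_i-\eta_i-\epsilon$ for $i\in S\setminus S_0$. Then $\theta\le L$, and $\theta=0$ if $|S|>k$. Moreover,

$$\nu_i\le\theta+\eta_i+\epsilon\quad(i\in S\setminus S_0),\qquad \nu_j\ge\theta-\eta_j-\epsilon\quad(j\notin S). \tag{8}$$

**Step 2: the list nearly follows its own index.** Use this $\theta$ and $h$ to define $a_i$, $\ell_i^*$, the misclassified firms and $G$ as before. By (8), a misclassified firm outside $S_0$ contributes at most $\eta_i+\epsilon$ to $G$. One in $S_0$ contributes at most $\sigma_i^+\le X_i^-$. By Lemma 4, $G\le Y$.

Call $i$ *exceptional* if

$$i\in P,\qquad\text{or}\quad X_i^->\epsilon,\qquad\text{or}\quad|\sigma_i-a_i|\le\frac{\eta_i+\epsilon}{1-c}.$$

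There are at most $Z/\epsilon$ firms of the second kind. By (4), applied with the arguments $(X_i,h_i,\eta_i,\theta)$, there are at most $Y$ of the third kind. So at most $Y$ firms are exceptional.

Every other firm satisfies

$$\mu_i=\frac{\ell_i^*(\sigma_i-\epsilon)-\ell_i^*(\sigma_i)}\epsilon.$$

If $\sigma_i<-\epsilon$, both sides equal $\gamma h_i$. If $\sigma_i>\epsilon$, then $i\notin S_0$, the firm is correctly classified by (8), and $\ell_i^*$ has no kink in $[\sigma_i-\epsilon,\sigma_i]$.

**Step 3: comparison with any other list.** Let $S'\supseteq S_0$ and $X'=X(S')$. The differences $X_i'-X_i$ are bounded. Lemma 2 and Step 2 therefore give $W(S')-W(S)\le\sum_i\Phi_i+Y$, where

$$\Phi_i=\ell_i^*(s_i-X_i')-\ell_i^*(s_i-X_i)-(X_i'-X_i)\,\frac{\ell_i^*(s_i-X_i-\epsilon)-\ell_i^*(s_i-X_i)}\epsilon.$$

As a function of $(X_i,X_i',h_i,\theta)$, this is bounded and $O(1/\epsilon)$-Lipschitz. By Lemma 5, replacing each $\Phi_i$ by its mean over $s_i$ at fixed arguments changes the sum by at most $O(\tau/\epsilon)(n+Z)\le Y$.

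That mean is within $O(\epsilon)$ of

$$\bar\ell_i(X_i')-\bar\ell_i(X_i)-\bar\ell_i'(X_i)(X_i'-X_i).$$

By Lemma 3(i), this expression is nonpositive when $X_i,X_i'\ge0$. In general it is at most $O(X_i^-+(X_i')^-)$, and by Lemma 4 these errors sum to at most $Z$. Hence

$$T(S')\ge T(S)+\theta\big(|S'|-|S|\big)-Y\qquad\text{for all }S'\supseteq S_0. \tag{9}$$

**Step 4: conclusion.** Let $\iota$ be any infusion. Under $\iota+|\zeta|$ the vector $V^0$ is a subsolution, and $e+|\zeta|+CV^0\ge e+z^0$. So $S'=\mathrm{Sol}(\iota+|\zeta|)$ contains both $S_0$ and $\mathrm{Sol}(\iota)$. By Lemma 1, $T(S')\le\|\iota\|_1+\|\zeta\|_1$. Also $T(S_0)\le\|N|\zeta|\|_1$ by Lemma 4(i).

Applying (9) to $S'$ and to $S_0$, we obtain a single random variable $\mathcal E$, with $\mathbf E\mathcal E=O(n\epsilon)$, such that

$$\|\iota\|_1\ge T(S)+\theta\big(|\mathrm{Sol}(\iota)|-|S|\big)-\mathcal E,\qquad \theta\big(|S|-|S_0|\big)\ge T(S)-\mathcal E. \tag{10}$$

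Either $|S|=k$ or $\theta=0$, so the first inequality proves (i).

For (ii), the second inequality shows that the list for the target $|S_0|$ costs at most $\mathcal E<K$. If $k^*=n$ there is nothing more to prove. Otherwise, let $S$ be the list for the target $k^*+1$, so that $T(S)>K$. Then $\theta(|S|-|S_0|)>K-\mathcal E>0$, which forces $\theta>0$ and $|S|=k^*+1$. By the first inequality in (10),

$$\mathrm{OPT}(K)-|S_0|\le|S|-|S_0|+\frac{\mathcal E}\theta\le\big(k^*+1-|S_0|\big)\frac K{K-\mathcal E}. \qquad ∎$$

### Proof of Theorem 3

Suppose $g$ is nonincreasing on $(0,\infty)$. Compute a locally optimal list for each target, and take the largest target whose computed cost is at most $K+\epsilon n/2$. Round the payments up. By Theorem 2(i) and Markov's inequality, this algorithm is $\epsilon$-accurate for large $d$.

Now suppose the distribution function $F$ of $g$ is not concave on $[0,\infty)$. Implied constants below depend only on $g$. We reduce from the following problem, which is NP-hard for some $\epsilon_0>0$ (Chlebík and Chlebíková, 2006). Given a 3-regular graph on $q$ vertices and an integer $k\le q$, distinguish an independence number of at least $k$ from one of at most $k-\epsilon_0q$.

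**Step 1: a block-level problem.** The least concave majorant of $F$ on $[0,\infty)$ exceeds $F$ on some bounded interval $(\alpha,\alpha')$, is affine there, and meets $F$ at both ends. Its slope $\lambda$ on that interval is positive, since $F$ is nondecreasing.

Put $\psi(x)=F(x)-\lambda x$. Let $\psi^*$ be its maximum on $[0,\infty)$, and let $\mathcal A$ be the compact set of maximizers. This set contains $\alpha$ and $\alpha'$ and no point between them. Let $\bar\alpha=\max\mathcal A$ and $t=\bar\alpha/(\alpha+\alpha')$.

Create one block for each vertex $u$ and each edge $uv$, giving $m=5q/2$ blocks. Define the matrix $Q$ by

$$(Qx)_u=(1+3t)x_u,\qquad (Qx)_{uv}=x_{uv}-t(x_u+x_v).$$

Its columns sum to one, and $Q^{-1}\ge0$. Put

$$\mathcal K=\tfrac32q\bar\alpha+q\alpha+k(\alpha'-\alpha),\qquad H=m\psi^*+\lambda\mathcal K.$$

Suppose there is an independent set of size $k$. Set $x_u=\alpha'$ on it, $x_u=\alpha$ off it, and $x_{uv}=\bar\alpha$. Then $Qx\ge0$, $\sum_Ax_A=\mathcal K$ and $\sum_AF(x_A)=H$.

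Suppose instead that the independence number is at most $k-\epsilon_0q$. We claim that there is a constant $\epsilon_2>0$ such that, for all small $\eta$,

$$Qx\ge0\ \text{ and }\ \sum_Ax_A\le\mathcal K+2\eta m\quad\Longrightarrow\quad\sum_AF(x_A)\le H-\epsilon_2m. \tag{11}$$

Note that $Qx\ge0$ implies $x\ge0$. Let $\tilde x_A$ be a point of $\mathcal A$ nearest to $x_A$. Put $\Delta=\|x-\tilde x\|_1$ and $\mathcal L=\sum_A(\psi^*-\psi(x_A))$. The function $\psi$ is continuous and eventually decreases linearly. So for each $\epsilon'>0$ there is $\Lambda$ with $\Delta\le\epsilon'm+\Lambda\mathcal L$.

Let $I=\{u:\tilde x_u\ge\alpha'\}$ and $w_{uv}=(\tilde x_u+\tilde x_v-\alpha-\alpha')^+$. From $Qx\ge0$ and $\tilde x_{uv}\le\bar\alpha$ we get $\sum w_{uv}=O(\Delta)$. Each edge inside $I$ has $w_{uv}\ge\alpha'-\alpha$. Deleting one endpoint of each such edge leaves an independent set, so $|I|\le k-\epsilon_0q+O(\Delta)$.

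An edge that misses $I$ has $\tilde x_u+\tilde x_v\le2\alpha$, and at most $3|I|$ edges meet $I$. Summing over edges,

$$3\sum_u\tilde x_u\le3q\alpha+3|I|(\alpha'-\alpha)+\sum w_{uv}.$$

Hence $\sum_Ax_A\le\mathcal K-\epsilon_0q(\alpha'-\alpha)+O(\Delta)$. Choosing $\epsilon'$ small gives positive constants $\epsilon_1$ and $\Lambda'$ with

$$\sum_Ax_A\le\mathcal K-\epsilon_1m+\Lambda'\mathcal L.$$

Now $\sum_AF(x_A)=m\psi^*+\lambda\sum_Ax_A-\mathcal L$. If $\mathcal L\le\epsilon_1m/(2\Lambda')$, this is at most $H-\lambda\epsilon_1m/2$. Otherwise it is at most $H+2\lambda\eta m-\epsilon_1m/(2\Lambda')$. This proves (11).

**Step 2: the financial network.** Fix a small $\eta>0$, so that $\bar C=\mathrm{Id}-\eta Q$ is nonnegative. Place $d$ firms in each block, so $n=md$. For $i$ in block $A$ and $j$ in block $A'$, set $C_{ij}=\bar C_{AA'}/d$. Since $Q^{-1}\mathbf 1\le2\cdot\mathbf 1$, Assumption D holds with $c=1-\eta$ and $\Omega=2/\eta$.

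Draw the $s_i$ independently from $g$, and set

$$\gamma=1,\qquad \beta=\eta^2,\qquad v^*=\mathbf Es_i+\beta\,\mathbf P(s_i>0),\qquad e_i=v^*-s_i.$$

Then $\mathbf EV^0=0$, so $z^0=0$ is a baseline with shortfalls $s_i$. The budget is $K=\eta d\mathcal K$.

Bars on vectors denote block averages. Let $F_A$ be the empirical distribution function of the shortfalls in block $A$. By the law of large numbers, the Glivenko–Cantelli theorem and Markov's inequality, there is $d_0(g,\eta)$ such that for $d\ge d_0$ the event

$$\|\bar e-\mathbf E\bar e\|_1\le\eta^2m,\qquad \sum_A\|F_A-F\|_\infty\le\eta m$$

has probability at least $0.99$. We work on this event.

To an infusion $\iota$ costing at most $K+\eta^2n$, associate $x=Q^{-1}\bar\iota/\eta$. Then $Qx\ge0$ and

$$\sum_Ax_A=\frac{\|\iota\|_1}{\eta d}\le\mathcal K+\eta m.$$

Conversely, every $x$ with $Qx\ge0$ arises from an infusion costing $\eta d\sum_Ax_A$.

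Let $\bar f$ record the fraction of failing firms in each block. Averaging (1) gives $\eta Q\bar V=\bar\iota+\omega$, where $\omega=\bar e-\beta\bar f$. Since $\mathbf Ee_i\in[0,\beta]$, we have $\|\omega\|_1\le2\eta^2m$. All firms in block $A$ have the same income $z_A$, and

$$z=\bar C\bar V=x+\eta^{-1}Q^{-1}\omega-\bar\iota-\omega.$$

Thus $\|z-x\|_1=O(\eta m)$.

A firm $i$ in block $A$ is solvent exactly when $s_i\le z_A+\iota_i$. The solvent fraction of the block therefore lies between $F_A(z_A)$ and $F_A(z_A+\sqrt\eta)+\bar\iota_A/\sqrt\eta$. Since $F$ is Lipschitz,

$$\frac{|\mathrm{Sol}(\iota)|}d=\sum_AF(x_A)+O(\sqrt\eta\,m), \tag{12}$$

uniformly over these infusions.

**Step 3: the reduction.** Fix $\eta$ with $\sqrt\eta$ small compared with $\epsilon_2$. Suppose a polynomial-time algorithm is $\eta^2$-accurate for some fixed $d\ge d_0$. Run it on the network above and compute $x$ from its output.

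If the graph has an independent set of size $k$, then Step 1 and (12) show that, with probability above $1/2$,

$$\sum_Ax_A\le\mathcal K+\eta m\qquad\text{and}\qquad\sum_AF(x_A)\ge H-\epsilon_2m/2.$$

If its independence number is at most $k-\epsilon_0q$, then (11) rules this out with a margin proportional to $m$. The test therefore needs only a finite table of approximate values of $F$.

Repeat the experiment polynomially many times, so that the failure probability is below the reciprocal of the number of instances on $q$ vertices. The law of the shortfalls does not depend on the instance. Hence one sequence of draws, together with any coins the algorithm uses, works for all instances of that size. Only polynomially many digits of these draws and of the fixed real constants are read. Supplying those digits as advice places an NP-hard problem in $\mathrm{P/poly}$. ∎
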